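# Double Auctions with Two-sided Bandit Feedback and Unknown Trading Volume

Claude

*Autonomous unpublished manuscript*

## Abstract

In many marketplaces only a few of the registered traders have anything to gain from trade, and nobody knows how few. We determine how this affects learning in the repeated double auction of Basu and Sankararaman, where $N$ buyers and $M$ sellers discover their valuations by trading. Over markets with at most $K$ efficient trades per round, the minimax social regret in $T$ rounds is $\Theta(\sqrt{K(N+M)T})$. A single protocol attains this rate for every $K$ at once, with no logarithmic factor. We then show that *domination of information flow*, the principle behind their protocol, is incompatible with this rate. A protocol that executes even half of the efficient volume in every market loses $\Omega(\sqrt{NMT})$ in some market with no gains from trade. For $N=M$ this is a factor $\sqrt N$ too much. Up to logarithms, the loss persists when the requirement covers only trades that gain at least $1/\sqrt T$.

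## 1 Introduction

Markets for labor, spectrum or computing bring together traders who learn what the good is worth to them only by trading it. Basu and Sankararaman [1] model this as a repeated double auction with bandit feedback on both sides. Their buyers bid upper confidence bounds and their sellers ask lower confidence bounds. With high probability the number of trades in a round is then at least the efficient number $K^*$, a property they call domination of information flow. They prove a social regret bound of $O(MN\log(T)/\Delta)$, where $\Delta$ is a gap between the valuations and the price.

This bound is of no use when gaps are small. General results on semi-bandits [3] give the gap-free rate $\sqrt{NMT}$, which depends on how many trades are *feasible*. We ask whether regret can instead depend on how many trades are *worth making*.

If $K^*$ is known, the market can simply limit itself to $K^*$ trades per round. If it is unknown, the limit may hide a large number of trades whose gains are individually too small to notice. In closely related bandit problems, adapting to an unknown parameter of this kind costs a polynomial factor [7, 8, 9]. We show that in a double auction it costs only a constant, provided the market is willing to trade too little.

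### 1.1 Main Contributions

Write $D=N+M$.

1. We construct a protocol with social regret $O(\sqrt{(K^*+1)DT})$ in every market, without knowledge of $K^*$ (Theorem 1). It can be run through bids and prices alone, and it can be made to have logarithmic regret on every fixed market with a positive gap (Proposition 2).

2. We prove three lower bounds.
   - The rate is optimal for every $K\ge1$, even for a central planner who is told that $K^*\le K$ (Theorem 3).
   - Domination of information flow forces regret $\Omega(\sqrt{NMT})$ in a market with $K^*=0$, even for a central planner (Theorem 4).
   - The "$+1$" in the rate is necessary. In a simplified system with informed sellers, buyers who ignore prices miss the rate by a factor $\Omega(N^{1/4})$ (Theorem 5).

All our results concern social regret. We make no claim about individual regret.

## 2 System Model

Buyers have valuations $B_i\in[0,1]$ and sellers have valuations $S_j\in[0,1]$, all unknown. Let $m=\min(N,M)$. The letter $C$ denotes universal constants.

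### 2.1 Interaction Protocol

In each of $T\ge D$ rounds, every trader submits a real bid. A trader who trades sees the price and her own valuation plus noise. The others learn only that they did not trade. Noise terms are independent, centered and 1-sub-Gaussian, with a fixed law for each trader.

In a *decentralized* protocol, a trader uses only her own history, private randomness, her label, and $N,M,T$. A *centralized* protocol sees all past observations. In each round it may select any *balanced* set, meaning one with equally many buyers and sellers.

### 2.2 Average price mechanism

The auctioneer sorts buyers' bids downward and sellers' asks upward, and pairs them by rank. The $K(t)$ pairs whose bid is at least the ask trade. The price is the midpoint of the last such pair.

### 2.3 Regret definition

For the analysis, order the valuations as $B_1\ge B_2\ge\cdots$ and $S_1\le S_2\le\cdots$. Let $K^*$ be the number of $r\le m$ with $B_r\ge S_r$. We call the first $K^*$ traders on each side *winners*. A trade between two non-winners has negative gain.

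Put $\mu_a=B_a$ for a buyer and $\mu_a=-S_a$ for a seller, and give observations the same signs. A balanced set $A$ has gain $\mu(A)=\sum_{a\in A}\mu_a$. Let
$$g_r=(B_r-S_r)^+\ \ (r\le m),\qquad g_r=0\ \ (r>m),\qquad W_k=g_1+\dots+g_k.$$
Thus $W_k$ is the best gain from at most $k$ trades. If $A_t$ is the set that trades in round $t$, the social regret of [1] is
$$R_{SW}(T)=\mathbb E\sum_{t=1}^T\big(W_m-\mu(A_t)\big).$$
Every term of this sum is nonnegative.

## 3 Decentralized Bidding with a Cap on Volume

We first describe the protocol centrally. Set
$$h_k=\sqrt{\frac{D}{kT}},\qquad \sigma_k=\sqrt{\frac{DT}{k}},\qquad\text{so that}\qquad Th_k=\frac{D}{kh_k}=\sigma_k,\quad k\sigma_k=\sqrt{kDT}.$$
Let $c_0\ge1$ be the universal constant of Lemma 6, and put $c_1=6c_0+2$ and $c_2=8(18c_0+1)$.

**Books and indices.** Trades are proposed by several *books*. Each book has a tolerance $h\in(0,1]$ and uses only observations from the trades it proposed.

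Before a book has observed a trader, her index in it is $1$ if she is a buyer and $0$ if she is a seller. After $s\ge1$ observations, let $n$ be the largest power of two with $n\le s$, and let $\hat\mu_{a,n}$ be the mean of the first $n$ observations. Her index is then
$$I_a(s)=\hat\mu_{a,n}+\sqrt{\frac2n\log_+\frac1{nh^2}}-h, \tag{1}$$
where $\log_+=\max(\log,0)$. This is a batched form of Lattimore's unbalanced MOSS index [6], which builds on [2].

**The main book.** Time is divided into stages. Each stage has a *cap* $\kappa$, a power of two that starts at $2$, and a fresh main book with tolerance $h_\kappa$.

In each round the main book ranks each side by decreasing index and pairs traders by rank. It executes those of the first $\kappa$ pairs that have a positive index sum.

Let $G_t$ be the total observed gain of the executed pairs of ranks $\kappa/2+1,\dots,\kappa$ during the first $t$ rounds of the stage. At $t=1,2,4,\dots$, the main book *requests the cap $2\kappa$* if $G_t>2c_1\kappa\sigma_\kappa$.

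**Scout books.** For every power of two $k$ with $64\le k\le m/4$, there are $J_k=\lceil8\log k\rceil$ scout books of *scale* $k$, each with tolerance $h_k$. At the start, each trader joins each of these books independently with probability $2/k$. Scout books are never restarted.

In each round they act after the main book, in a fixed order of nondecreasing scale. A scout book considers its members who have not been taken by an earlier book in that round. It selects the buyer and the seller of highest index among them, and executes this one trade if both exist and their index sum is positive.

Let $Z_t$ be a scout book's total observed gain in rounds $1,\dots,t$. At $t=1,2,4,\dots$, scale $k$ *requests the cap $2k$* if at least half of its books have $Z_t>c_2\sigma_k$.

Whenever the largest request exceeds the current cap, a new stage begins with that cap.

**Decentralization.** To execute a balanced set, its buyers bid $1$ and its sellers ask $0$. All other buyers bid $-1$ and all other sellers ask $2$.

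A buyer can send $x\in(0,1)$ to a seller by bidding $x$ against an ask of $0$ while everyone else stays out, since the price is then $x/2$. A seller does the same against a bid of $1$. With a fixed encoding and one relay, any real number can be broadcast in $D-1$ rounds.

Traders broadcast their memberships at the start, their indices at each scheduled update, and their contributions to $G_t$ and $Z_t$ at each test. Everyone can then compute the allocation and the time of the next broadcast. Broadcast rounds do not advance the books' clocks, and their observations are discarded.

**Key Insights.** The trades of rank about $k$ matter at the target rate only if they gain at least about $h_k$ each. A random group of $D/k$ traders typically contains a few of the best $k$ on each side. Testing such a group for gains of size $h_k$ costs about $\sigma_k=\sqrt{DT/k}$. This cost *decreases* with $k$, so all volumes can be tested at once for $O(\sqrt{DT})$.

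Two-sidedness adds a difficulty. A scout book could tie up a valuable buyer with a seller who does not belong in the market, and this could cost a linear amount. We therefore give scouts only idle traders. The cap ensures that enough good traders stay idle for scouts at larger scales. Volumes close to the cap are detected by the main book itself.

## 4 Regret Upper Bound

**Theorem 1.** *In every market, the centralized form of the protocol satisfies*
$$R_{SW}(T)\le C\sqrt{(K^*+1)DT}.$$
*The decentralized form adds at most $C(K^*+1)D^2\log^2(D)\log T$. In particular, it satisfies the same bound for $T\ge D^5$.*

Let $\Gamma=\min(B_{K^*},S_{K^*+1})-\max(S_{K^*},B_{K^*+1})$, omitting terms that do not exist. This is the length of the interval of market-clearing prices.

**Proposition 2.** *One can prepend a phase of confidence bidding so that Theorem 1 still holds and, in every fixed market with $\Gamma>0$,*
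$$\limsup_{T\to\infty}\frac{R_{SW}(T)}{\log T}\le \frac{C(D-2K^*)}{\Gamma}.$$

The table combines these bounds with those of Section 5.

| Protocols | Worst-case social regret over $K^*\le K$, for $1\le K\le m$ |
|---|---|
| Centralized, $K$ known | $\Omega(\sqrt{KDT})$ |
| Decentralized, $K$ unknown, $T\ge D^5$ | $O(\sqrt{KDT})$ |
| With domination of information flow | $\Omega(\sqrt{NMT})$, whatever $K$ is |

**Scaling with $N$, $M$ and $K^*$.** Since $NM\le mD\le2NM$, Theorem 1 matches the rate $\sqrt{NMT}$ in the worst case. It improves on that rate by a factor of order $\sqrt{m/(K^*+1)}$ in general.

**Information used.** Unlike the traders of [1], ours know $N$, $M$ and $T$, and they read prices. Theorem 5(b) gives a setting in which reading prices is necessary.

### 4.1 Proof Outline of the Regret Upper Bound

The regret has three parts.

**Learning within the cap.** A stage with cap $\kappa$ costs $O(\sqrt{\kappa DT})$ against the best $4\kappa$ trades (Lemma 7). Caps far above $K^*$ are unlikely to be requested (Lemmas 7 and 8).

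**Trades excluded by the cap.** The trades of ranks $4k+1,\dots,8k$ contribute $O(\sqrt{kDT})$ in expectation before the cap passes $k$ (Lemma 8). These terms form a geometric series that ends at $K^*$.

**Scouting.** The scout books lose $O(\sum_kJ_k\sigma_k)=O(\sqrt{DT})$ in total.

The full proof is in Appendix A.

## 5 Lower Bounds

In this section the noise is standard Gaussian and $T\ge16D$. Protocols may be centralized, except in Theorem 5(b). The proofs are in Appendix B.

### 5.1 $\Omega(\sqrt{KDT})$ minimax lower bound

**Theorem 3.** *For every $1\le K\le m$ and every protocol, some market with $K^*\le K$ has $R_{SW}(T)\ge\frac18\sqrt{KDT}$.*

### 5.2 $\Omega(\sqrt{NMT})$ lower bound under domination of information flow

We use a weak form of the principle. A protocol *dominates* in a market if
$$\mathbb E\sum_{s\le t}K(s)\ge \tfrac12K^*t\qquad\text{for all }32\le t\le T.$$

The protocol of [1] dominates in every market. With its widths $\sqrt{\alpha\log(t)/n}$ and $\alpha\ge4$, a trader's bid in round $t+1$ lies on the wrong side of her valuation with probability at most $t\cdot t^{-2}$. The volume is at least $K^*$ minus the number of winners for whom this happens. Hence $\mathbb EK(t+1)\ge K^*(1-2/t)$, and the sum above is at least $K^*(t-3-2\log t)\ge K^*t/2$.

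**Theorem 4.**

*(a) If a protocol dominates in every market, then some market with $K^*=0$ has $R_{SW}(T)\ge\frac1{13}\sqrt{NMT}$.*

*(b) Let $d=\lceil\log_2m\rceil+5$ and $T^{-1/2}\le\Delta\le1/(54d^2)$. Suppose a protocol dominates in every market with $K^*\ge1$ and $g_{K^*}\ge\Delta$. Then some market with $K^*=0$ has*
$$R_{SW}(T)\ge\frac{m}{1000\,d^4\Delta}.$$

For $N=M$ and $\Delta=T^{-1/2}$, part (b) gives $\Omega(N\sqrt T/\log^4N)$, whereas Theorem 1 gives $O(\sqrt{NT})$ on the same markets. So the cost of domination does not come only from trades with negligible gains.

### 5.3 Lower bounds for cautious protocols

**Theorem 5.** *Let $n=\max(N,M)$ and $n\le\rho\le n\sqrt T/8$. Suppose a protocol has regret at most $\rho$ in every market with $K^*=0$.*

*(a) Some market with $K^*=1$ has $R_{SW}(T)\ge nT/(32\rho)$.*

*(b) Consider instead the system in which $N=M$, sellers know and ask their valuations, and each buyer's bids depend only on her own observations, participation history and randomness. Under the same hypothesis, for every $K\le N/2$, some market with $K^*=K$ has $R_{SW}(T)\ge KNT/(32\rho)$.*

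By (a), regret $o(\sqrt{DT})$ at $K^*=0$ rules out the optimal rate at $K^*=1$. By (b) with $K=\lfloor N/2\rfloor$, a guarantee of $\lambda\sqrt{(K^*+1)DT}$ for buyers who ignore prices requires $\lambda=\Omega(N^{1/4})$.

## 6 Related Work

**Learning in markets.** The model is that of [1]. Kandasamy et al. [13] learn the VCG mechanism when agents do not know their values. Work on bilateral trade and two-sided pricing [14, 15] concerns a platform that learns prices for traders who know their valuations.

**Semi-bandits.** With bounded rewards, $D$ arms and actions of size $O(m)$, the minimax regret is $O(\sqrt{mDT})$ [3]. This is the best earlier gap-free rate we know for our problem. Theorem 3 adapts the standard lower bound argument to a variable number of trades. Proposition 2 uses the exchange argument from matroid bandits [4]. Profitable bandits [5] are the one-sided analogue, in which the price is known. We are not aware of an earlier bound, in either setting, that adapts optimally to the size of the best action.

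**Adaptation.** Our index and the argument for Theorem 5 follow Lattimore's work on the Pareto regret frontier [6]. Adaptation has a polynomial cost for unknown smoothness [7, 8] and for an unknown number of best arms [9]. Random subsets of geometrically varying sizes appear in [9, 10]. What differs here is that good trades can be executed simultaneously. The target regret therefore grows with their number, while the cost of detecting them falls.

**Moment matching.** Theorem 4(b) uses priors with matching moments, a method from the estimation of nonsmooth functionals [11, 12].

## 7 Conclusion and Future Work

The minimax social regret of a double auction is governed by its efficient volume, and that volume need not be known. Reaching this rate requires giving up domination of information flow. We leave two questions open. Can anonymous traders reach the rate without the broadcast overhead? Can one protocol also exploit the opposite regime, in which almost every trader is a winner, with an optimal gap-free bound?

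## References

[1] S. Basu and A. Sankararaman. Double auctions with two-sided bandit feedback. arXiv:2208.06536, 2022.

[2] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[3] J.-Y. Audibert, S. Bubeck and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 2014.

[4] B. Kveton, Z. Wen, A. Ashkan, H. Eydgahi and B. Eriksson. Matroid bandits: fast combinatorial optimization with learning. UAI, 2014.

[5] M. Achab, S. Clémençon and A. Garivier. Profitable bandits. ACML, 2018.

[6] T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.

[7] A. Locatelli and A. Carpentier. Adaptivity to smoothness in X-armed bandits. COLT, 2018.

[8] H. Hadiji. Polynomial cost of adaptation for X-armed bandits. NeurIPS, 2019.

[9] Y. Zhu and R. Nowak. On regret with multiple best arms. NeurIPS, 2020.

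[10] J. Katz-Samuels and K. Jamieson. The true sample complexity of identifying good arms. AISTATS, 2020.

[11] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

[12] T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

[13] K. Kandasamy, J. Gonzalez, M. Jordan and I. Stoica. VCG mechanism design with unknown agent values under stochastic bandit feedback. arXiv:2004.08924.

[14] N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco and S. Leonardi. A regret analysis of bilateral trade. EC, 2021.

[15] Y. Feng, M. Ma, B. Peng and Z. Wan. Dynamic pricing in two-sided markets: learning barriers and price differentiation. arXiv:2602.11691, 2026.

[16] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

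## A Proofs from Section 4

For every book and trader, draw in advance an independent infinite sequence of observations, which the book reveals in order. This includes one main book for each possible cap. Sums over $k$ and $\kappa$ run over powers of two.

A main book with $\kappa\ge2m$ has $G_t=0$. So every cap is below $4m\le2D$, and $\sigma_\kappa\ge1$.

For trader $a$ in a given book, define her largest underestimate and her total overestimate:
$$U_a=\sup_{s\ge0}\,(\mu_a-I_a(s))^+,\qquad V_a=\sum_{s\ge0}(I_a(s)-\mu_a)^+.$$
Each trade increases $s$. Hence her overestimates, summed over her trades in that book, are at most $V_a$.

**Lemma 6.** *For a universal constant $c_0\ge1$, we have $\mathbb EU_a\le c_0h$ and $\mathbb EV_a\le c_0/h$.*

*Proof.* Integrating the sub-Gaussian tail gives, for $x\ge0$ and either sign,
$$\mathbb E\big(\pm(\hat\mu_{a,n}-\mu_a)-x\big)^+\le2n^{-1/2}e^{-nx^2/2}.$$
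Write $u=nh^2$, where $n$ runs over powers of two. Since $I_a(0)\ge\mu_a$, taking $x$ to be the square-root term in (1) gives
$$\mathbb EU_a\le h+2h\sum_u\min(u^{1/2},u^{-1/2}).$$
Next, $I_a(0)-\mu_a\le1\le1/h$, and each $n$ serves $n$ values of $s$. Taking $x=h$ gives
$$\mathbb EV_a\le\frac1h+\frac1h\sum_u\Big(2u^{1/2}e^{-u/2}+\sqrt{2u\log_+(1/u)}\Big).$$
Both sums are bounded uniformly over geometric progressions of ratio two. ∎

### A.1 The main book

The main book acts first and uses only its own observations. A stage with cap $\kappa$ is therefore an initial segment of a $T$-round run of that book alone. This run is independent of the event that the stage is entered.

In this run, let $A_t^j$ be the set of traders in executed pairs of rank at most $j$, and put
$$Q_j=\sum_{t\le T}\big(W_j-\mu(A_t^j)\big).$$
Let $\ell_\kappa$ be the time of the book's first request, or $T$ if it makes none.

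**Lemma 7.** *We have $\mathbb EQ_\kappa\le c_1\kappa\sigma_\kappa$ and $g_\kappa\,\mathbb E\ell_\kappa\le13c_1\sigma_\kappa$. If $\kappa\ge2K^*$, the book makes a request with probability at most $1/2$.*

*Proof.* For $j\le\kappa$, the set $A_t^j$ maximizes total index among balanced sets with at most $j$ pairs. Compare it with a fixed such set $A^*$ of gain $W_j$. This gives
$$Q_j\le T\sum_{a\in A^*}U_a+\sum_aV_a,\qquad \mathbb EQ_j\le c_0\big(2\kappa Th_\kappa+D/h_\kappa\big)=3c_0\kappa\sigma_\kappa.$$

The noise in $G_t$ is a martingale $\xi_t$ with $\mathbb E\xi_T^2\le\kappa T$. Doob's inequality gives $\mathbb E\max_t|\xi_t|\le2\sqrt{\kappa T}\le2\kappa\sigma_\kappa$. The summands of each $Q_j$ are nonnegative, so for all $t\le T$,
$$\big|G_t-t(W_\kappa-W_{\kappa/2})\big|\le\Xi:=Q_\kappa+Q_{\kappa/2}+\max_t|\xi_t|,\qquad\mathbb E\Xi\le c_1\kappa\sigma_\kappa.$$

If $\kappa\ge2K^*$, then $W_\kappa=W_{\kappa/2}$. A request then forces $\Xi>2c_1\kappa\sigma_\kappa$, which has probability at most $1/2$.

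In general, $W_\kappa-W_{\kappa/2}\ge\kappa g_\kappa/2$. If $\ell_\kappa\ge2$, some test at a time $t\ge\ell_\kappa/2$ made no request. Hence
$$\ell_\kappa\kappa g_\kappa/4\le2c_1\kappa\sigma_\kappa+\Xi.$$
Therefore $g_\kappa\mathbb E\ell_\kappa\le1+12c_1\sigma_\kappa\le13c_1\sigma_\kappa$. ∎

### A.2 The scout books

Let $\tau_k$ be the number of rounds in which the cap is at most $k$.

**Lemma 8.**

*(a) If $k\ge32K^*$, the cap $2k$ is entered at the request of scale $k$ with probability at most $1/k$.*

*(b) For every power of two $k\ge2$, we have $g_{4k}\,\mathbb E\tau_k\le C\sigma_k$.*

*Proof.* Define a *reduced process* on the same randomness by deleting the scout books of scale above $k$ and ignoring the requests of scale $k$. The remaining books behave as in the true process up to and including the first request from a scale at least $k$. After that request, the true cap exceeds $k$.

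In the reduced process, a book of scale $k$ has no effect on the books that act before it. Conditionally on all the randomness of those books, the set of traders left to it in each round is fixed. Its own membership and observations remain independent of these sets.

We will use the following form of Hoeffding's inequality. Suppose each of the $J_k$ books has some property with probability at most $1/4$, conditionally on the earlier books. Then at least half of them have it with probability at most
$$e^{-J_k/8}\le1/k. \tag{2}$$

(a) The event in question implies a request of scale $k$ in the reduced process. A book of this scale contains a winner with probability at most $2K^*\cdot2/k\le1/8$.

If it contains none, all its trades have negative gain. Then $Z_t$ is bounded above by its noise, a martingale of variance at most $2T$. By Kolmogorov's inequality, this noise ever exceeds $c_2\sigma_k\ge8\sqrt T$ with probability at most $1/8$. So the book ever has $Z_t>c_2\sigma_k$ with conditional probability at most $1/4$, and (2) applies.

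(b) Assume $g:=g_{4k}>0$, so that $4k\le m$. Let $\tau'\ge\tau_k$ be the number of rounds with cap at most $k$ in the reduced process. By Lemma 7,
$$g\,\mathbb E\tau'\le\sum_{\kappa\le k}g_\kappa\mathbb E\ell_\kappa\le C\sqrt{DT}=C\sqrt k\,\sigma_k. \tag{3}$$
This settles the case $k<64$.

For $k\ge64$, let $t$ be the least power of two with $gt>4c_2\sigma_k$. Then $gt\le8c_2\sigma_k$. The variable $\tau'$ is determined by the main books and the scouts of smaller scale. Condition on these, and suppose $\tau'\ge t$. Fix a book of scale $k$ and condition also on the books before it.

Call the best $4k$ traders on each side *good*. In each of the first $t$ rounds, the main book takes at most $k$ traders per side. Earlier scouts also take at most $k$ per side, because $J_{64}\le64$ and $J_{k'}\le k'/2$ for $k'\ge128$. So at least $2k$ good traders per side are available.

Call a round *covered* if the book's members include an available good buyer and an available good seller. A round is uncovered with probability at most $2(1-2/k)^{2k}\le2e^{-4}$. By Markov's inequality, at least $t/2$ rounds are covered, except with probability at most $4e^{-4}<1/8$.

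Let $U$ be the sum of $U_a$ over the book's good members, and let $V$ be the sum of $V_a$ over all its members. The total index it executes is at least $g-U$ in a covered round, and at least $0$ in every round. So when at least $t/2$ rounds are covered,
$$Z_t\ge gt/2-\big(TU+V+|\xi_t|\big),$$
where $\xi_t$ now denotes the noise in $Z_t$.

In expectation the book has $16$ good members and $2D/k$ members. Lemma 6 therefore gives
$$\mathbb E\big(TU+V+|\xi_t|\big)\le16c_0\sigma_k+2c_0\sigma_k+\sqrt{2T}\le c_2\sigma_k/8.$$
By Markov's inequality again, $Z_t>c_2\sigma_k$ with conditional probability at least $3/4$.

By (2), scale $k$ makes a request at time $t$, except with conditional probability at most $1/k$. Such a request implies $\tau_k\le t$. Hence $\mathbb E\tau_k\le t+\mathbb E\tau'/k$, and (3) completes the proof. ∎

### A.3 Proof of Theorem 1

Let $p_\kappa$ be the probability that the cap $\kappa$ is entered. Let $\kappa_0$ be the least power of two that is at least $32(K^*+1)$.

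A cap $\kappa>\kappa_0$ can be requested only by the main book with cap $\kappa/2$ or by scale $\kappa/2$. Lemmas 7 and 8(a) give $p_\kappa\le p_{\kappa/2}/2+2/\kappa$. By induction, $\kappa p_\kappa\le\kappa_0+2i$ for $\kappa=2^i\kappa_0$. Therefore
$$\sum_\kappa p_\kappa\sqrt\kappa\le C\sqrt{K^*+1}. \tag{4}$$

Since $g_r$ is nonincreasing,
$$W_m-W_\kappa\le3\kappa g_\kappa+\sum_{k\ge\kappa}4k\,g_{4k}.$$

A scout book trades only at a positive index sum, so its total true gain is at least $-V$. At scale $k$ we have $\mathbb EV\le2c_0\sigma_k$.

Now sum over rounds, using the independence of each main book from the event that its stage is entered:
$$R_{SW}(T)\le\sum_\kappa p_\kappa\big(\mathbb EQ_\kappa+3\kappa g_\kappa\mathbb E\ell_\kappa\big)+\sum_{k:\,4k\le K^*}4k\,g_{4k}\mathbb E\tau_k+2c_0\sum_kJ_k\sigma_k.$$
The first sum is at most $C\sqrt{(K^*+1)DT}$, by Lemma 7 and (4). The second is at most $C\sqrt{K^*DT}$, by Lemma 8(b). The third is at most $C\sqrt{DT}$. This proves the centralized bound.

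For the decentralized form, there are $O(\log^2D)$ books, and each trader broadcasts $O(\log T)$ numbers per book. This takes $O(D^2\log^2(D)\log T)$ rounds. Each such round has one trade, and hence regret at most $K^*+1$. The remaining rounds form an initial segment of the centralized run, whose per-round regret is nonnegative.

For $T\ge D^5$, the ratio of the added term to $\sqrt{(K^*+1)DT}$ is at most $CT^{-1/10}\log^3T\le C$. ∎

### A.4 Proof of Proposition 2

For a trader with $n$ observations, let $r_a=\sqrt{8\log(T)/\max(n,1)}$. Estimate her valuation by the empirical mean, or by $1/2$ if $n=0$.

For $T_0=\lfloor T/(D\log T)\rfloor$ rounds, buyers bid their estimate plus $4r_a$ and sellers ask their estimate minus $4r_a$. Everyone then broadcasts her estimate and radius, at a total cost of $O((K^*+1)D^2)$. If some allocation is optimal for every valuation vector within the radii $r_a$ of the estimates, it is played to the end. Otherwise the protocol of Section 3 starts.

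Except with probability $2D/T^3$, every estimate is always within $r_a$ of the truth. The exceptional event contributes at most $2$ to the regret, so we work on its complement. There, each signed bid exceeds $\mu_a$ by between $3r_a$ and $5r_a$.

The mechanism maximizes the total signed bid, so a round of this phase costs at most $5\sum_{a\in A_t}r_a$. The whole phase costs at most $CD\sqrt{T_0\log T}\le C\sqrt{DT}$. Any allocation played to the end is optimal. Hence Theorem 1 still holds.

Now fix a market with $\Gamma>0$. Every balanced set arises from the set of winners by disjoint *exchanges* of three kinds:

- replacing a winner by a non-winner on the same side;
- adding a non-winning buyer and a non-winning seller;
- removing a winning buyer and a winning seller.

Each exchange loses some amount $\delta\ge\Gamma$.

Undoing an exchange used by $A_t$ cannot raise the total signed bid. So $\delta\le5\sum_{\rm in}r_a$, where the sum is over the traders that the exchange brings in. One of these non-winners therefore has $10r_a\ge\delta\ge\Gamma$. Charge the loss to her. Summing over each non-winner's trades bounds the regret of the phase by $C(D-2K^*)\log(T)/\Gamma$.

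In particular, only $O(\log T)$ rounds are misallocated. For large $T$, some round after $T_0/2$ is thus allocated correctly, and in it all winners' radii are $o(1)$.

In that round no exchange raises the total signed bid. So every exchange satisfies $\delta\ge3\sum_{\rm in}r_a-o(1)$. Radii never increase, and a vector within the final radii of the estimates is within $2r_a$ of the truth. Under any such vector, the exchange still loses at least
$$\delta-2\sum_{\rm in}r_a-o(1)\ge\Gamma/3-o(1)>0.$$
The test therefore succeeds, and no further regret is incurred. ∎

## B Proofs of the Lower Bounds

Replacing each valuation $v$ by $1-v$ exchanges the two sides, so we assume $N\ge M$.

Let $n_i$ be the number of trades of buyer $i$. Suppose two markets differ only in her valuation, by $\varepsilon$. The divergence between the laws of the history is $\varepsilon^2\mathbb En_i/2$ [16, Lemma 15.1]. Pinsker's inequality then gives
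$$\mathbb E'n_i\le\mathbb En_i+\tfrac12T\varepsilon\sqrt{\mathbb En_i}. \tag{5}$$

### B.1 A random market

Fix $1\le K\le M$, and put
$$q=\frac K{4N},\qquad\varepsilon=(qT)^{-1/2}=2\sqrt{\frac N{KT}}\le\frac12.$$
Independently, each buyer is *high*, with value $(1+\varepsilon)/2$, with probability $q$. Otherwise she is *low*, with value $(1-\varepsilon)/2$.

Let $X$ be the number of high buyers. Let $H$ and $L$ be the expected total numbers of trades by high and low buyers.

**Lemma 9.** *For any fixed seller valuations and any protocol, $H\le L+KT/32$. Moreover, $\mathbb E\min(X,K)\ge7K/32$.*

*Proof.* Let $x_i=\mathbb E[n_i\mid i\text{ low}]$, so that $L=(1-q)\sum_ix_i$. Average (5) over the other buyers and apply Jensen's inequality:
$$\mathbb E[n_i\mid i\text{ high}]\le x_i+\tfrac12T\varepsilon\sqrt{x_i}\le x_i+\frac{x_i}{2q}+\frac{qT^2\varepsilon^2}8.$$
Multiply by $q$ and sum over $i$. Since $q+\frac12\le1-q$, we get $H\le L+qNT/8=L+KT/32$.

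For integers $X\ge0$ we have $\min(X,K)\ge X-X(X-1)/(2K)$. Taking expectations gives at least $K/4-K/32$. ∎

### B.2 Proof of Theorem 3

Give $K$ sellers the value $1/2$ and the rest the value $1$. Then $K^*=\min(X,K)$ and $W_m=\varepsilon K^*/2$.

The expected gain of the protocol is at most $\varepsilon(H-L)/2$. By Lemma 9, the average regret is at least
$$\frac\varepsilon2\cdot\frac{6KT}{32}=\frac3{16}\sqrt{KNT}\ge\frac18\sqrt{KDT}.\qquad∎$$

### B.3 Proof of Theorem 4

(a) Take $K=M$ in Section B.1, and give all sellers one value $S$.

For $S$ just below $(1+\varepsilon)/2$, we have $K^*=\min(X,M)$. Domination gives $H+L\ge7MT/64$, and Lemma 9 then gives $L\ge5MT/128$.

The law of the history is continuous in $S$ in total variation, so $L$ is continuous in $S$. For $S$ just above $(1+\varepsilon)/2$, every market in the family has $K^*=0$, and each trade by a low buyer loses at least $\varepsilon$.

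As $S$ decreases to $(1+\varepsilon)/2$, the average regret is thus in the limit at least
$$\frac{5\varepsilon MT}{128}=\frac5{64}\sqrt{NMT}>\frac1{13}\sqrt{NMT}.$$

(b) Put $w=(8d^2+1)\Delta\le9d^2\Delta\le1/6$ and $t=\lfloor w^{-2}\rfloor$. Then $32\le t\le T$.

*Two priors.* Map $[-1,1]$ increasingly and affinely onto $[-w,-\Delta]$. Let $x_0,\dots,x_d$ be the images of the $d+1$ extreme points of the Chebyshev polynomial $\mathsf T_d$. The point $\Delta$ is the image of $1+1/(2d^2)$.

Lagrange interpolation gives weights $\lambda_i$ such that $f(\Delta)=\sum_i\lambda_if(x_i)$ for every polynomial $f$ of degree at most $d$. The weights sum to one and alternate in sign, so
$$\sum_i|\lambda_i|=\mathsf T_d\Big(1+\frac1{2d^2}\Big)\le\cosh1<2.$$
Hence $\Lambda=\sum_i\lambda_i^+\le3/2$. The probability measures
$$P_0=\frac1\Lambda\sum_i\lambda_i^+\delta_{x_i},\qquad P_1=\frac1\Lambda\Big(\delta_\Delta+\sum_i\lambda_i^-\delta_{x_i}\Big)$$
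have the same moments up to order $d$, and $P_1(\{\Delta\})\ge2/3$.

Give all $m$ sellers the value $1/2$. Give $m$ buyers independent values $1/2+x$, where $x$ is drawn from $P_0$ for all of them or from $P_1$ for all of them. Any other buyers have value $0$.

*Indistinguishability.* A buyer's first $t$ observations have a sufficient statistic with law $\mathcal N(\sqrt t\,x,1)$, where $|\sqrt t\,x|\le1$.

Let $\varphi$ be the standard normal density. Let $\mathrm{He}_j$ be the Hermite polynomials, which are orthogonal under $\varphi$ with squared norms $j!$. The two mixture densities of the statistic differ by
$$\varphi\sum_{j>d}\frac{e_j\,\mathrm{He}_j}{j!},$$
where $e_j$ is the difference between the $j$th moments of $\sqrt t\,x$, so that $|e_j|\le2$.

By Cauchy–Schwarz, their total variation distance is at most $(\sum_{j>d}1/j!)^{1/2}\le(d!)^{-1/2}$. We have $d!\ge24\cdot4^{d-4}\ge96m^2$. Summing over the $m$ buyers, the two laws of the first $t$ rounds are within $1/6$ in total variation.

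*Conclusion.* Under $P_1$, every efficient trade gains $\Delta$, and $\mathbb EK^*\ge2m/3$. By domination, the expected volume in the first $t$ rounds is at least $mt/3$. This volume never exceeds $mt$, so under $P_0$ its expectation is at least $mt/6$.

Under $P_0$ we have $K^*=0$, and every trade loses at least $\Delta$. The average regret is therefore at least
$$\frac{\Delta mt}6\ge\frac{\Delta m}{12w^2}\ge\frac m{1000\,d^4\Delta}.\qquad∎$$

### B.4 Proof of Theorem 5

Let $\varepsilon=N/(4\rho)$, so that $\varepsilon\le1/4$ and $\varepsilon^{-2}\le T/4$. Give all sellers the value $1/2$ and all buyers the value $(1-\varepsilon)/2$. Then $K^*=0$, so
$$\sum_i\mathbb En_i\le\frac{2\rho}\varepsilon=\frac N{2\varepsilon^2}.$$
At least half of the buyers thus have $\mathbb En_i\le\varepsilon^{-2}$.

(a) Raise one such buyer to $(1+\varepsilon)/2$, which makes $K^*=1$. By (5), she trades at most $3T/4$ times in expectation. The regret is at least $\varepsilon T/8=NT/(32\rho)$.

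(b) In this system a buyer trades exactly when she bids at least $1/2$. The law of $n_i$ therefore depends only on her own valuation. Raise $K$ of the buyers above at once, which makes $K^*=K$. Each still trades at most $3T/4$ times in expectation, and each contributes at least $\varepsilon T/8$ to the regret. ∎
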